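# Black-Box Min-Max Optimization with Long Memory: Separating the Primal Dimension from the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex–strongly-concave min-max problems with $n$ primal variables, $m$ dual variables and condition number $\kappa$, when the primal gradient is unavailable. Applying finite differences to an optimal first-order method costs $\tilde O((n+m)\sqrt\kappa\,\epsilon^{-2})$ queries. We show that the product $n\sqrt\kappa$ can be avoided. With exact values and an unconstrained primal variable, $\tilde O((n+m\sqrt\kappa)\epsilon^{-2})$ queries suffice if dual gradients can also be queried. With function values alone, $\tilde O((n+\sqrt\kappa\min\{m^2,(n+m)^{1/3}m^{2/3}\})\epsilon^{-2})$ queries suffice. Both bounds are optimal up to logarithms for large $n$. The algorithm is an alternating descent-ascent method that weights past gradients by a logarithmic memory kernel. For sampled values, exact dual gradients and constraints on both players, a second method uses $O(n\epsilon^{-3})$ values, independently of $\kappa$, and a number of dual gradients of lower order in $1/\epsilon$.

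## 1. Introduction

Liu et al. (2020) studied min-max problems whose objective is seen only through its values, motivated by black-box evasion and poisoning attacks. Their method, ZO-Min-Max, has expected squared stationarity gap $O(1/T+1/b+d/q)$ after $T$ iterations with $b$ samples and $q$ random directions in dimension $d$. Accuracy $\epsilon$ therefore costs $O(d\epsilon^{-4})$ exact values or $O(d\epsilon^{-6})$ sampled values.

Later work improved the dependence on $\epsilon$ and on the condition number $\kappa$ of the inner problem. Those bounds multiply a dimension factor by a power of $\kappa$. Yet the ill-conditioning comes from the maximizing player, who may control far fewer variables than the minimizing player. We show that most of its cost can be charged to the smaller dimension.

**Contribution.** Write $d=n+m$.

**(i)** We give a zeroth-order (ZO) descent-ascent method with memory. It estimates each primal gradient from $\tilde O(n/\sqrt\kappa+m)$ directions and keeps the accelerated iteration count.

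**(ii)** For exact values and unconstrained $x$, we obtain the first two rows of the table below (Theorem 1). The coupling may be nonlinear, and no second derivatives are assumed.

**(iii)** In the constrained stochastic setting of Theorem 1 of Liu et al., we remove $\kappa$ from the number of function values (Theorem 2).

| Setting | Liu et al. | Best earlier bound known to us | This paper |
|---|---|---|---|
| One-sided, exact, $\mathcal X=\mathbb R^n$ | $d\epsilon^{-4}$ | $n\min\{\sqrt\kappa,m\}\epsilon^{-2}$ | $(n+m\sqrt\kappa)\epsilon^{-2}$ |
| Two-sided, exact, $\mathcal X=\mathbb R^n$ | $d\epsilon^{-4}$ | $d\min\{\sqrt\kappa,m\}\epsilon^{-2}$ | $(n+\sqrt\kappa\min\{m^2,d^{1/3}m^{2/3}\})\epsilon^{-2}$ |
| One-sided, sampled, any convex $\mathcal X$ | $d\epsilon^{-6}$ | $n\kappa^{3/2}\epsilon^{-3}$ | $n\epsilon^{-3}$ |

The table omits logarithms, and the second column omits $\kappa$. The last row shows leading terms as $\epsilon\to0$ and compares with the best earlier dependence on $\kappa$. We do not improve the two-sided stochastic case.

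## 2. Related Work

**First-order min-max optimization.** With exact gradients, $\tilde O(\sqrt\kappa\epsilon^{-2})$ calls suffice (Lin et al., 2020; Zhang et al., 2021). This is optimal in high dimension, even for randomized algorithms (Wu et al., 2026). With smooth samples, H. Zhang et al. (2026) reach Moreau-envelope stationarity with $O(\kappa^{3/2}\epsilon^{-3})$ stochastic gradients. S. Zhang et al. (2026) prove a matching bound for zero-respecting methods. Their hard instance has noisy dual gradients, so it does not conflict with Theorem 2. Finite differences turn these upper bounds into the $\kappa$-dependent entries of the third column above.

**Gradient-free min-max optimization.** For sampled values, Wang et al. (2020) obtained $\tilde O(d\kappa^2\epsilon^{-4})$ and Xu et al. (2020) obtained $O(d\kappa^3\epsilon^{-3})$. Huang et al. (2022) report $\tilde O(d^{3/4}\kappa^{4.5}\epsilon^{-3})$. Sadiev et al. (2021) and Gladin et al. (2021) treat convex-concave problems with a different oracle for each block. The latter use cutting planes on a small block, which inside a proximal loop replaces $\sqrt\kappa$ by $m$.

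The closest result to Theorem 1 is due to Yue et al. (2023). They minimize a convex quadratic at a ZO cost governed by the trace of the square root of its Hessian. For the primal function of a quadratic proximal subproblem, the normalized trace is $O(n+m\sqrt\kappa)$. We attain this count for general objectives, without an oracle for the primal function.

**Borrowed tools.** Positive definite memory kernels are classical in nonlinear Volterra equations (Gripenberg et al., 1990). Comparing a solution with its translates is the difference-quotient method of regularity theory. Covering the Lipschitz image of a low-dimensional set follows Bora et al. (2017). Our outer loops follow the proximal acceleration schemes of Lin et al. (2020) and Zhang et al. (2021). Theorem 2 uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), together with stratified quadrature (Haber, 1966).

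## 3. Problem Setup

We study
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\qquad \Phi(x):=\max_{y\in\mathcal Y}f(x,y).\tag{1}$$
The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex. The set $\mathcal Y\subset\mathbb R^m$ is compact and convex, with diameter at most $D$. Both are known. As in Liu et al., there are two access models.

**(a) One-sided black box.** A query returns a function value or the exact gradient $\nabla_yf$.

**(b) Two-sided black box.** A query returns a function value.

Values are either exact, or sampled values $F(x,y;\xi)$ with mean $f(x,y)$. A sample may be evaluated at several points, and finite differences may step slightly outside $\mathcal X\times\mathcal Y$.

**Why count dual gradients?** A dual gradient may require running the same hidden model as a function value, so we count both kinds of query. Computation between queries is not counted.

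## 4. ZO-Memory: A Framework for Unbalanced Black-Box Problems

We reduce (1) to problems of the following form. A function $\psi$ on $\mathbb R^n\times\mathcal Y$ is **$R$-normalized**, for $R\ge1$, if it is 1-strongly convex in $x$, 1-strongly concave in $y$, and
$$\begin{aligned}|\nabla_x\psi(x,y)-\nabla_x\psi(x',y')|&\le3|x-x'|+R|y-y'|,\\ |\nabla_y\psi(x,y)-\nabla_y\psi(x,y')|&\le2R^2|y-y'|.\end{aligned}\tag{2}$$
Here $|\cdot|$ is the Euclidean norm. Throughout, $\lesssim$ hides absolute constants.

**Randomized gradient estimator.** Draw $u_1,\dots,u_q$ independently and uniformly from $\{\pm1\}^n$, and set
$$\widehat\nabla_x\psi(x,y)=\frac1q\sum_{i=1}^q\frac{\psi(x+\mu u_i,y)-\psi(x,y)}{\mu}u_i,\qquad U=\frac1q\sum_{i=1}^qu_iu_i^\top.\tag{3}$$
By (2), this estimate is within $\frac32\mu n^{3/2}$ of $U\nabla_x\psi(x,y)$.

**Lemma 1.** *Fix $g\in\mathbb R^n$ and let $w=(U-I)g$. Then $\mathbb Ew=0$ and $\mathbb E|w|^2\le n|g|^2/q$. If $\mathcal V$ is a fixed set of unit vectors with $\log(2|\mathcal V|)\le\Lambda\le q$, then*
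$$\mathbb E\max_{e\in\mathcal V}\langle e,w\rangle^2\lesssim\Lambda|g|^2/q.$$

**Proof:** See Appendix B.2. □

**Algorithmic framework.** Let $H=2^{J-1}$ and $\mathcal H=\{1,2,4,\dots,H\}$. Define kernels on the integers by
$$\tau_p(j)=(1-j/p)_+\mathbf 1_{j\ge0},\qquad a=\sum_{p\in\mathcal H}\tau_p.$$
Thus $a_0=J$, and $a_j$ decays roughly as $\log_2(H/j)$. Starting from $(x_0,y_0)$, an epoch performs
$$\hat g_t=\widehat\nabla_x\psi(x_{t-1},y_{t-1}),\qquad x_t=x_0-\alpha\sum_{j=1}^ta_{t-j}\hat g_j,\tag{4}$$
$$c_t=y_0-\alpha\sum_{j=1}^{t-1}a_{t-j}s_j,\quad y_t=\arg\max_{y\in\mathcal Y}\Big\{\psi(x_t,y)-\frac{|y-c_t|^2}{2\alpha J}\Big\},\quad s_t=\frac{c_t-y_t}{\alpha J}\tag{5}$$
for $t=1,\dots,T$, with fresh directions at each step. It returns a uniformly chosen iterate. Appendix A lists the full method.

**Why use a long memory?** When $q\ll n$, the error in (3) is much longer than the gradient. The dual player sees little of this error, because varying $y$ produces only an $m$-parameter family of primal gradients. However, the error is proportional to the current gradient, so gradients must stay small on average along the whole trajectory. The kernel $a$ damps oscillations at every dyadic time scale, which provides this control.

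## 5. Convergence Rate Analysis

**A1.** For each $x\in\mathcal X$, the function $f(x,\cdot)$ is $\gamma$-strongly concave on $\mathcal Y$. A point $x^{0}\in\mathcal X$ with $\Phi(x^{0})-\inf_{\mathcal X}\Phi\le\Delta$ is given.

**A2.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n\times\mathbb R^m$.

Put $\kappa=L/\gamma\ge1$ and assume $\epsilon^2\le L\Delta$. The notation $\tilde O$ hides powers of $\log(2+d+\kappa+LD/\epsilon+L\Delta/\epsilon^2)$. In the lemmas it also hides logarithms of their parameters. We use the standard facts that, on $\mathcal X$, the maximizer $y^*(x)$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz.

With $N$ denoting the normal cone, we measure stationarity by
$$\operatorname{res}(x,y)=\operatorname{dist}\big(0,\ (\nabla_xf+N_{\mathcal X}(x))\times(-\nabla_yf+N_{\mathcal Y}(y))\big).$$
Since projections are nonexpansive, this bounds the proximal gradient norm $|\mathcal G(x,y)|$ of Liu et al. for every choice of step sizes.

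**Solving the dual step.** Two classical solvers suffice.

**Lemma 2.** *Let $\varphi$ be $\lambda$-strongly convex with $M$-Lipschitz gradient on a compact convex set $Q\subset\mathbb R^k$ of diameter at most $D_Q$. Let $0<\rho\le D_Q$. Suppose gradients on $Q$ are available with error at most $c_0\lambda^3\rho^2/(M^2D_Q)$, where $c_0$ is a small absolute constant. A point of $Q$ within $\rho$ of the minimizer can be found deterministically with either*

*(a) $\tilde O(\sqrt{M/\lambda})$ gradients, in which case its objective gap is also at most $\lambda\rho^2/2$; or*

*(b) $\tilde O(k)$ gradients.*

**Proof:** See Appendix B.2. □

**Contraction over one epoch.** Let $\mathcal A=(\nabla_x\psi,-\nabla_y\psi+N_{\mathcal Y})$ and $r(z)=\operatorname{dist}(0,\mathcal A(z))$. The operator $\mathcal A$ is 1-strongly monotone, so its zero $z^*$ satisfies $|z-z^*|\le r(z)$.

Step (5) is solved approximately. We write $y_t,s_t$ for its exact solution at the center actually computed, and $\tilde y_t,\tilde s_t$ for the approximations that the algorithm stores and uses. An epoch has **precision $\delta$** if, at every step,
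$$|\tilde y_t-y_t|\le\delta,\qquad|\tilde s_t-s_t|\le\delta,\qquad|\hat g_t-U_t\nabla_x\psi(x_{t-1},y_{t-1})|\le\delta.$$
The first condition includes $t=0$. Write $z_t=(x_t,y_t)$.

**Lemma 3 (Residual contraction).** *Let $\psi$ be $R$-normalized. Run an epoch of precision $\delta$ with the parameters of Appendix B.1, for which $T=\tilde O(R)$ and $q=\tilde O(n/R+m)$. Then, for an absolute constant $C$,*
$$\Big(\frac1T\sum_{t=1}^T\mathbb E\,r(z_t)^2\Big)^{1/2}\le\frac12r(z_0)+CJ^3H\delta.$$

**Proof:** See Appendix B.3. □

**Lemma 4.** *Let $\psi$ be $R$-normalized, and suppose $x_0$ and a bound $r_0\ge\max_{y\in\mathcal Y}|\nabla_x\psi(x_0,y)|$ are given. With probability at least $1-p_0$, one finds a point within $\rho$ of $z^*$ using*
$$\tilde O(n+mR)\ \text{values}\quad\text{and}\quad\tilde O(R\min\{m,\sqrt R\})\ \text{dual gradients}.$$
*The dependence on $r_0,\rho,p_0$ is polylogarithmic. The dual gradients may have inverse-polynomial errors.*

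**Proof:** See Appendix B.4. □

**Query complexity with exact values.**

**Theorem 1.** *Suppose A1–A2 hold, $\mathcal X=\mathbb R^n$, and values are exact. With probability at least $2/3$, ZO-Memory returns a feasible pair with $\operatorname{res}\le\epsilon$ and a point $\hat x$ with $|\nabla\Phi(\hat x)|\le\epsilon$. The total number of queries is*
$$\tilde O\Big((n+m\sqrt\kappa)\frac{L\Delta}{\epsilon^2}\Big)$$
*in the one-sided model, and*
$$\tilde O\Big(\big(n+\sqrt\kappa\min\{m^2,\ d^{1/3}m^{2/3}\}\big)\frac{L\Delta}{\epsilon^2}\Big)$$
*in the two-sided model.*

**Proof:** See Appendix B.5. □

**Remark 1 (Optimality).** Xia and Yuan (2026) prove that randomized algorithms need $\Omega(nL\Delta/\epsilon^2)$ exact values to find an $\epsilon$-stationary point of an $L$-smooth function on $\mathbb R^n$ with gap $\Delta$. Their conditions are $\epsilon^2\le cL\Delta$ and $n\ge C(L\Delta/\epsilon^2)\log(2+L\Delta/\epsilon^2)$, for absolute constants $c,C$. Taking $f(x,y)=f_0(x)-\gamma|y|^2/2$ transfers this bound to both models. In that range, Theorem 1 is optimal up to logarithms when $n\ge m\sqrt\kappa$ (one-sided) or $n\ge\min\{m^2\sqrt\kappa,m\kappa^{3/4}\}$ (two-sided). We do not claim optimality elsewhere.

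**Remark 2 (Size of the gain).** For $m=\sqrt\kappa=n^{1/2}$, the one-sided coefficient of $L\Delta/\epsilon^2$ falls from $n^{3/2}$ to $n$. For $m=\sqrt\kappa=n^{2/5}$, the two-sided coefficient falls from $n^{7/5}$ to $n$. For very large $\kappa$, the cutting-plane coefficient $dm$ is smaller than ours. Our method recovers it with $R=1$ and Lemma 2(b) in the dual loop.

**Remark 3 (Concave inner problems).** Suppose $f(x,\cdot)$ is only concave. Subtracting $\epsilon|y-y^0|^2/(4D)$, with $y^0\in\mathcal Y$, changes res by at most $\epsilon/2$. For fixed $L,D,\Delta$, Theorem 1 then gives $\tilde O(n\epsilon^{-2}+m\epsilon^{-5/2})$ one-sided queries. In the two-sided model, $\min\{m^2,d^{1/3}m^{2/3}\}$ replaces $m$.

**Query complexity with sampled values.** The next assumption follows from the sample hypotheses in Lemma 1 of Liu et al.

**A3.** Each $\nabla_xF(\cdot,y;\xi)$ is $L$-Lipschitz, and $\mathbb E|\nabla_xF-\nabla_xf|^2\le\sigma^2$ on $\mathcal X\times\mathcal Y$.

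**Theorem 2.** *Suppose A1–A3 hold in the one-sided model, with any closed convex $\mathcal X$. A feasible pair with $\operatorname{res}\le\epsilon$ can be found with probability at least $2/3$ using*
$$O\Big(n\Big[\frac{\sigma L\Delta}{\epsilon^3}+\frac{L\Delta+\sigma^2}{\epsilon^2}\Big]\Big)\ \text{sampled values}$$
*and $\tilde O\big(\operatorname{poly}(n,\kappa)(1+\sigma/\epsilon)^{1/3}L\Delta/\epsilon^2\big)$ dual gradients.*

**Proof:** See Appendix B.6. □

**Remark 4.** The dual gradient count grows as $\epsilon^{-7/3}$, up to logarithms. This exceeds the $\epsilon^{-2}$ dual gradients of ZO-Min-Max, but it is of lower order than the value count. The leading term of the total cost is therefore independent of $\kappa$.

## 6. Applications

This paper reports no experiments, but the applications of Liu et al. show how unequal dimensions arise. Their ensemble problem has one primal variable per image coordinate and only four dual variables. Theorem 2 covers its constrained form when the losses are smooth.

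For a two-sided example, let each of $k$ training points receive its own perturbation, against a regularized linear model with $m$ parameters in a compact convex set. Use a smooth penalty on the perturbations, and assume A1–A2. Then $n=km$, and Theorem 1 replaces the coefficient $km\sqrt\kappa$ by $km+k^{1/3}m\sqrt\kappa$.

## 7. Conclusion

With exact values and a large unconstrained primal variable, a strongly concave inner maximization adds only logarithmic factors to the query cost of smooth minimization. With sampled values and exact dual gradients, it leaves the leading $n\epsilon^{-3}$ term unchanged. We do not know whether $n+m\sqrt\kappa$ is attainable in the two-sided model, or whether Theorem 1 extends to general primal constraints.

# Appendix

Dividing $f$ by $L$, we assume $L=1$ from now on.

## A. The ZO-Memory Algorithm

Fix $R\in[1,\sqrt\kappa]$ and start at $\bar x=x^0$.

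1. For $u\in\mathcal Y$, define
$$\psi_u(x,y')=f(x,Ry')+|x-\bar x|^2-\tfrac12|y'-u/R|^2,\qquad y'\in\mathcal Y/R.$$
This function is $R$-normalized. Write its saddle point as $(x(u),y(u)/R)$. Whenever it is needed, compute it by repeated epochs (4)–(5), as in Lemma 4.
2. Run Lemma 2(a) over $u\in\mathcal Y$ with the gradient $(u-y(u))/R^2$. Let $(\hat x,\hat y)$ be the computed value of $(x(u),y(u))$ at the final $u$.
3. If $|\hat x-\bar x|>\epsilon/16$, set $\bar x=\hat x$ and repeat. Otherwise return $\hat x$, together with the result of one projected descent-ascent step from $(\hat x,\hat y)$.

## B. Detailed Convergence Analysis

### B.1 Table of Parameters

The integer $B$ is a large absolute constant, fixed at the end of B.3. Constants hidden by $\lesssim$ in B.3 do not depend on $B$.

| Parameter | Value |
|---|---|
| $J,H$ | $J$ is the least positive integer with $H=2^{J-1}\ge B^3J^4R$ |
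| $\eta$ | $1/(B^2J^4)$ |
| $\alpha$ | $B/H$ |
| $T$ | $B^2J^6H$ |
| $\Lambda$ | $\log(2T)+m\log(1+2DR/\delta)$ |
| $q$ | $\lceil\eta^{-2}(\alpha n+\Lambda)\rceil$ |
| $\nu$ | $\sqrt{n/q}$ |

Minimality of $J$ gives $H\le2B^3J^4R$ and $J=O(\log 2R)$. Moreover,
$$\alpha R\le\eta,\qquad\alpha\nu^2\le\eta^2,\qquad\alpha\nu\le\eta,\qquad\Lambda/q\le\eta^2.\tag{6}$$

### B.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The first two claims follow from $\mathbb E\,uu^\top=I$, the identity $\mathbb E|uu^\top g|^2=n|g|^2$, and independence.

For a unit vector $e$, the variable $\langle e,u\rangle\langle u,g\rangle$ is a product of two sub-Gaussian variables. Its sub-exponential norm is $O(|g|)$. Bernstein's inequality and a union bound give
$$\Pr\Big(\max_{e\in\mathcal V}|\langle e,w\rangle|>s|g|\Big)\le\exp\big(\Lambda-cq\min\{s^2,s\}\big).$$
Integrating bounds the second moment by $O((\Lambda/q+\Lambda^2/q^2)|g|^2)$. Since $\Lambda\le q$, the claim follows. □

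**Proof of Lemma 2.** Let $y^*$ be the minimizer and $e$ the bound on the gradient error.

(a) We use the following result (d'Aspremont, 2008; Devolder et al., 2014). After $N$ steps from $y_0$, the fast gradient method on $Q$ has gap $O(M|y_0-y^*|^2/N^2+NeD_Q)$, and it queries only points of $Q$.

Restart it every $N=O(\sqrt{M/\lambda})$ steps. The first run has gap $O(\lambda D_Q^2)$. By strong convexity, each later run divides the gap by four and adds $O(NeD_Q)\le\lambda\rho^2/8$. Thus $O(\log(2D_Q/\rho))$ runs suffice.

(b) Put $c=\lambda^2/(2M^2)$ and $P(y)=\operatorname{proj}_Q(y-\lambda M^{-2}\nabla\varphi(y))$. This map is a $(1-c)$-contraction fixing $y^*$. Hence $G(y)=y-P(y)$ satisfies
$$\langle G(y),y-y^*\rangle\ge c|y-y^*|^2,\qquad|G(y)|\le2|y-y^*|.$$
Let $\rho'=c\rho/4$. The computed value $\tilde G$ has error at most $c\rho'/2$.

Starting from $Q$, query the centroid $y$ of the current body and keep the half-space $\{y':\langle\tilde G(y),y-y'\rangle\ge0\}$. If $|y-y^*|\ge\rho'$, then
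$$\langle\tilde G(y),y-y^*\rangle\ge\tfrac c2|y-y^*|^2,\qquad|\tilde G(y)|\le3|y-y^*|.$$
So the cut is nontrivial and keeps every point within $c\rho'/6$ of $y^*$. In particular, it keeps $y^*+\frac{c\rho'}{6D_Q}(Q-y^*)$.

By Grünbaum (1960), each cut retains at most a fraction $1-\exp(-1)$ of the volume in the affine hull of $Q$. Within $O(k\log(6D_Q/(c\rho')))$ cuts, some centroid is therefore within $\rho'$ of $y^*$. The centroid with least $|\tilde G|$ then satisfies $c|y-y^*|\le3\rho'\le c\rho$. □

### B.3 Proof of Lemma 3

Condition on the start of the epoch. The directions take finitely many values, so all moments below are finite.

**Notation.** For random sequences, put
$$\langle\!\langle u,u'\rangle\!\rangle=\sum_{t=1}^T\mathbb E\langle u_t,u'_t\rangle,\qquad\|u\|^2=\langle\!\langle u,u\rangle\!\rangle.$$
Define differences and moving averages by
$$(\partial_hu)_t=u_t-u_{t-h},\qquad(S_hu)_t=\frac1h\sum_{j=0}^{h-1}u_{t-j}.$$
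Convolution is written $*$, and $\|b\|_1,\|b\|_2$ are the usual norms of a scalar kernel.

Let $g_t=\nabla_x\psi(z_t)$. For $t\ge1$, optimality in (5) gives $A_t:=(g_t,s_t)\in\mathcal A(z_t)$. Let $A_0$ be the shortest element of $\mathcal A(z_0)$, and let $r=|A_0|$. For $t\ge1$, set
$$v_t=(g_{t-1},s_t),\qquad w_t=(U_t-I)g_{t-1},$$
and identify $w_t$ with $(w_t,0)$.

Since $\|a\|_1\le2H$, the updates take the form
$$z_t=z_0-\alpha\,(a*(v+w))_t+e_t,\qquad|e_t|\le5B\delta.\tag{7}$$
For $t\le0$, set $z_t=z_0$, $A_t=A_0$ and $v_t=w_t=e_t=0$. Finally, put
$$\Xi=\sqrt H\,r+H\sqrt T\,\delta,\qquad W=\|v\|+\Xi.$$
Then $\|e\|\le5\alpha\Xi$. Our goal is to bound $W$.

**Step 1: Properties of the kernel.** Let $u$ vanish for $t\le0$, and let $u'$ be its truncation to $[1,T]$. Expanding the square gives
$$p\sum_{t\in\mathbb Z}|(S_pu')_t|^2=\sum_{i,j}\Big(1-\frac{|i-j|}p\Big)_+\langle u'_i,u'_j\rangle.$$
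Consequently,
$$\langle\!\langle u,\tau_p*u\rangle\!\rangle=\frac12\|u\|^2+\frac p2\sum_{t\in\mathbb Z}\mathbb E|(S_pu')_t|^2.$$
These quantities are all nonnegative, so
$$\langle\!\langle u,a*u\rangle\!\rangle\ge\frac h2\|S_hu\|^2\qquad(h\in\mathcal H).\tag{8}$$
The identity $S_h-S_{2h}=\frac12S_h\partial_h$ telescopes to
$$v=S_Hv+\frac12\sum_{h\in\mathcal H,\ h<H}S_h\partial_hv.\tag{9}$$
Also, $0\le a\le J$, and $a$ has total variation $2J$. Hence $\|\partial_ha\|_1\le2Jh$ and $\|\partial_ha\|_2\le J\sqrt{2h}$ for every integer $h\ge1$.

**Step 2: Increments.** The $w_t$ are martingale differences. For any kernel $b$ on the nonnegative integers, Lemma 1 therefore gives
$$\|b*w\|\le\|b\|_2\,\nu W.\tag{10}$$
Applying $\partial_h$ to (7), and using Young's convolution inequality for $v$, yields
$$\|\partial_hx\|\lesssim\alpha J(h+\nu\sqrt h)W,\qquad\|\partial_hy\|\lesssim\alpha JhW.\tag{11}$$

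Let $l=A-v$. It equals $(g_t-g_{t-1},0)$ for $t\ge1$, and $A_0$ for $t\le0$. By (2), (11) and (6),
$$\|l\|\lesssim\alpha J(R+\nu)W\lesssim\eta JW.\tag{12}$$
A shift by at most $H$ introduces at most $H$ copies of $A_0$. Thus, for $0\le i\le H$ and $1\le h\le H$,
$$\|A_{\cdot-i}\|\lesssim W,\qquad\|\partial_hl\|\lesssim\eta JW+\Xi.\tag{13}$$

**Step 3: Correlation between gradients and past noise.** Suppose $b$ is supported on $\{0,\dots,p-1\}$, with $p\le2H$ and $|b_j|\le\beta$. We claim that for $0\le i\le\min\{p,H\}$,
$$|\langle\!\langle g_{\cdot-i},b*w\rangle\!\rangle|\lesssim\beta p\,BJ\eta W^2.\tag{14}$$

Fix a $(\delta/R)$-net $\mathcal N\subset\mathcal Y$ of size at most $(1+2DR/\delta)^m$. Let $\pi$ map each point to a nearest net point, and define
$$G_t=\nabla_x\psi(x_{t-p},\pi(y_{t-i})).$$
By (2), $|g_{t-i}-G_t|\le3|x_{t-i}-x_{t-p}|+\delta$. Since $\sqrt T\delta\le\alpha W$, (11) gives
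$$\|g_{\cdot-i}-G\|\lesssim\alpha J(p+\nu\sqrt p)W.$$
We have $\alpha p\le2B$ and $\alpha\nu\sqrt p\le\sqrt{2B}\,\eta$. With (13), this implies $\|G\|\lesssim BJW$. With (10), it implies
$$|\langle\!\langle g_{\cdot-i}-G,b*w\rangle\!\rangle|\lesssim\beta pJ(\alpha\nu\sqrt p+\alpha\nu^2)W^2\lesssim\beta p\,BJ\eta W^2.$$

It remains to treat $G$. Let $\mathcal V_j$ consist of the normalizations of the nonzero vectors $\nabla_x\psi(x_k,y)$ with $0\le k<j$ and $y\in\mathcal N$. This set has at most $T|\mathcal N|$ elements. Both it and $g_{j-1}$ are determined before $U_j$ is drawn.

Put $Z_j=\max_{u\in\mathcal V_j}|\langle u,w_j\rangle|$, with $Z_j=0$ if the set is empty or $j\le0$. Applying Lemma 1 conditionally and using (6) gives $\|Z\|\lesssim\eta W$.

For $t-p<j\le t$, the inequality $|\langle G_t,w_j\rangle|\le|G_t|Z_j$ holds on every sample path, however $y_{t-i}$ depends on $U_j$. By Cauchy–Schwarz,
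$$|\langle\!\langle G,b*w\rangle\!\rangle|\le\beta p\|G\|\|Z\|\lesssim\beta p\,BJ\eta W^2.$$
This proves (14).

For $h,p\in\mathcal H$, we have
$$\partial_h\tau_p=\mathbf 1_{[0,h)}-p^{-1}\mathbf 1_{[0,h)}*\mathbf 1_{[1,p]}.$$
The first kernel has length $h$ and height 1. The second is supported on $[0,h+p)$ and has height at most $\min\{h,p\}/p$. For each, length times height is at most $2h$.

Apply (14) to both with $i=0$ and $i=h$, and sum over $p$. Separately, apply (14) to each $\tau_p$ with $i=0$. This gives
$$|\langle\!\langle\partial_hg,(\partial_ha)*w\rangle\!\rangle|\lesssim hBJ^2\eta W^2,\qquad|\langle\!\langle g,a*w\rangle\!\rangle|\lesssim HBJ\eta W^2.\tag{15}$$

**Step 4: Oscillation at scale $h$.** Let $h\in\mathcal H$. Monotonicity of $\mathcal A$ gives $\langle\!\langle\partial_hA,\partial_hz\rangle\!\rangle\ge0$. Substitute (7) and $A=v+l$, then use (13) and (15):
$$\begin{aligned}\langle\!\langle\partial_hv,a*\partial_hv\rangle\!\rangle&\le\|\partial_hl\|\,\|(\partial_ha)*v\|+|\langle\!\langle\partial_hg,(\partial_ha)*w\rangle\!\rangle|+\alpha^{-1}\|\partial_hA\|\,\|\partial_he\|\\&\lesssim(\eta JW+\Xi)JhW+hBJ^2\eta W^2+\Xi W.\end{aligned}$$
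By (8),
$$\|S_h\partial_hv\|^2\lesssim BJ^2\eta W^2+J\Xi W.\tag{16}$$

**Step 5: The long average.** Monotonicity also gives $\langle\!\langle A,z-z^*\rangle\!\rangle\ge0$. Use (7), $|z_0-z^*|\le r$, (12), (13) and (15):
$$\begin{aligned}\langle\!\langle v,a*v\rangle\!\rangle&\le\|l\|\,\|a*v\|+|\langle\!\langle g,a*w\rangle\!\rangle|+\alpha^{-1}\|A\|(\sqrt T\,r+\|e\|)\\&\lesssim HBJ\eta W^2+\frac HB\sqrt T\,rW+\Xi W.\end{aligned}$$
By (8),
$$\|S_Hv\|^2\lesssim BJ\eta W^2+\frac{\sqrt T\,r}BW+\Xi W.\tag{17}$$

**Step 6: Summing the scales.** Insert (16) and (17) into (9), whose sum has fewer than $J$ terms. Since $W^2\le2\|v\|^2+2\Xi W$, we get
$$W^2\lesssim BJ^4\eta W^2+\Big(J^3\Xi+\frac{\sqrt T\,r}B\Big)W.$$
Now $BJ^4\eta=1/B$, so for large $B$ the first term is absorbed on the left. Also $J^3\sqrt H=\sqrt T/B$. Therefore
$$\frac{\|A\|}{\sqrt T}\lesssim\frac W{\sqrt T}\lesssim\frac rB+J^3H\delta.$$
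Fix $B$ large enough that the coefficient of $r$ is at most $1/2$. Since $r(z_t)\le|A_t|$, the lemma follows. □

### B.4 Proof of Lemma 4

Take $y_0=\arg\max_y\psi(x_0,y)$, so that $r(z_0)\le r_0$. Lemma 2 approximates it with $\tilde O(\min\{m,R\})$ dual gradients.

Solve this problem and every step (5) to distance $\delta\min\{\alpha,1/(2nR)\}$, and take $\mu=\delta/(3n^{3/2})$. The operator norm of $U_t$ is at most $n$, so every epoch has precision $\delta$.

Start each epoch at the stored output of the preceding one. In the analysis, the corresponding exact pair becomes the new $z_0$. By Lemma 3 and Minkowski's inequality, after $k$ epochs the root mean square residual is at most
$$2^{-k}r_0+2CJ^3H\delta.$$
Choose $k$ logarithmic and $\delta\le\rho/2$ inverse-polynomial, so that this is at most $\rho\sqrt{p_0}/2$. Markov's inequality and $|z-z^*|\le r(z)$ give the required accuracy.

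An epoch uses $T(q+1)=\tilde O(n+mR)$ values. Each of its $T=\tilde O(R)$ dual steps has condition number at most $1+2\alpha JR^2\le1+2R$. By Lemma 2, each costs $\tilde O(\min\{m,\sqrt R\})$ dual gradients of inverse-polynomial accuracy. □

### B.5 Proof of Theorem 1

**The final projected step.** This paragraph allows any closed convex $\mathcal X$. Let $\mathcal F=(\nabla_xf,-\nabla_yf)$. Suppose a feasible $z$ is within $\delta$ of a feasible $z^\circ$, and $|\tilde{\mathcal F}-\mathcal F(z)|\le\delta$. Then $z^+=\operatorname{proj}_{\mathcal X\times\mathcal Y}(z-\tilde{\mathcal F})$ satisfies
$$\operatorname{res}(z^+)\le2\operatorname{res}(z^\circ)+9\delta.\tag{18}$$
Indeed, $z-z^+-\tilde{\mathcal F}$ is a normal vector at $z^+$, so $\operatorname{res}(z^+)\le2|z-z^+|+\delta$. The map $z\mapsto z-\operatorname{proj}(z-\mathcal F(z))$ is 3-Lipschitz, and its norm is at most res. Hence $|z-z^+|\le\operatorname{res}(z^\circ)+4\delta$, which proves (18).

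**One proximal step.** Fix $\bar x$. Let $(x^\circ,y^\circ)$ be the saddle point of $f(x,y)+|x-\bar x|^2$. Define
$$\Psi(y)=\min_x\{f(x,y)+|x-\bar x|^2\},\qquad\Theta(u)=\min_{y\in\mathcal Y}\Big\{-\Psi(y)+\frac{|y-u|^2}{2R^2}\Big\}.$$
The function $\Psi$ is $\kappa^{-1}$-strongly concave. So the Moreau envelope $\Theta$ is $R^{-2}$-smooth and $(\kappa+R^2)^{-1}$-strongly convex. Its minimizer is $y^\circ$, and $\nabla\Theta(u)=(u-y(u))/R^2$.

The proximal map $u\mapsto y(u)$ is nonexpansive and fixes $y^\circ$. The minimizer defining $\Psi(y)$ is 1-Lipschitz in $y$. Thus
$$|x(u)-x^\circ|\le|y(u)-y^\circ|\le|u-y^\circ|.$$
By Lemma 2(a), $\tilde O(\sqrt\kappa/R)$ successful calls to Lemma 4, each at inverse-polynomial accuracy, give $(\hat x,\hat y)$ within $\rho=\epsilon/(100\kappa)$ of $(x^\circ,y^\circ)$.

Let $c_y$ be the cost of a dual gradient. It is 1 in the one-sided model. In the two-sided model it is $m+1$, using coordinate differences with an inverse-polynomial step. One proximal step costs
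$$\tilde O\Big(\frac{\sqrt\kappa}R\big(n+mR+c_yR\min\{m,\sqrt R\}\big)\Big).\tag{19}$$

For $R=\sqrt\kappa$, this is $\tilde O(n+m\sqrt\kappa)$ in the one-sided model and $\tilde O(n+m^2\sqrt\kappa)$ in the two-sided model.

In the two-sided model, (19) is also $\tilde O(\sqrt\kappa(n/R+m\sqrt R))$. The choice $R=\min\{\sqrt\kappa,(d/m)^{2/3}\}$ bounds this by $\tilde O(n+\sqrt\kappa\,d^{1/3}m^{2/3})$. We use the better of the two choices.

**The outer loop.** The function $\Phi(x)+|x-\bar x|^2$ is $4\kappa$-smooth and is minimized at $x^\circ$. Therefore
$$\Phi(\hat x)\le\Phi(\bar x)-|\hat x-\bar x|^2+2\kappa\rho^2.$$
Each successful step that does not terminate lowers $\Phi$ by at least $\epsilon^2/512$. So there are at most $1+512\Delta/\epsilon^2$ steps, and we cap the loop at that number.

As long as earlier calls have succeeded, $\Phi(\bar x)-\inf\Phi\le\Delta$. Smoothness gives $|\nabla\Phi(\bar x)|\le2\sqrt{\kappa\Delta}$. Lemma 4 thus applies with $x_0=\bar x$ and $r_0=2\sqrt{\kappa\Delta}+D$. Set $p_0$ to one third of the reciprocal of the maximum number of calls. Then all calls succeed with probability at least $2/3$.

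At termination,
$$\operatorname{res}(x^\circ,y^\circ)=|\nabla\Phi(x^\circ)|=2|x^\circ-\bar x|\le\epsilon/8+2\rho.$$
It follows that $|\nabla\Phi(\hat x)|\le\epsilon/8+2\rho+2\kappa\rho\le\epsilon$. Finally, compute $\mathcal F(\hat x,\hat y)$ to error $\rho$ with $O(n+c_y)$ queries. By (18), the returned pair has $\operatorname{res}\le\epsilon/4+13\rho\le\epsilon$. □

### B.6 Proof of Theorem 2

The method uses sampled values to track motion in $x$. It tracks motion in $y$ through the identity
$$f(x,y')-f(x,y)=\int_0^1\langle\nabla_yf(x,y+s(y'-y)),\,y'-y\rangle\,ds.\tag{20}$$

Let $\theta=c\epsilon$, where $c\le1$ is a small absolute constant fixed at the end. Error bounds written with $\lesssim$ are uniform in $c$, while query counts may depend on it. Put
$$K=\max\{1,\lceil\sigma/\epsilon\rceil\},\qquad T=\lceil\Delta/\theta^2\rceil.$$
Let $\nabla^\mu$ denote coordinate forward differences in $x$ with step $\mu=\theta/\sqrt n$. For a 1-smooth function, they differ from the gradient by at most $\theta/2$.

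**The iteration.** Start at $x_0=x^0$. We maintain a point $x_t\in\mathcal X$, a point $y_t\in\mathcal Y$ with $|y_t-y^*(x_t)|\le\theta$, and an estimate $v_t$ of $\nabla^\mu f(x_t,y_t)$. Lemma 2(a) provides $y_t$ with $\tilde O(\sqrt\kappa)$ dual gradients. Define
$$\Phi_t(x)=\Phi(x)-f(x,y_t)+\langle v_t,x-x_t\rangle+2|x-x_t|^2.$$
On $\mathcal X$, this function is 2-strongly convex and has an $O(\kappa)$-Lipschitz gradient. Let $x_t^\circ$ minimize it on $Q_t=\{x\in\mathcal X:|x-x_t|\le\epsilon\}$. Use Lemma 2(a), with $\rho=\theta/\kappa$, to compute $x_{t+1}\in Q_t$ satisfying
$$|x_{t+1}-x_t^\circ|\le\theta/\kappa,\qquad\Phi_t(x_{t+1})\le\Phi_t(x_t^\circ)+\theta^2.\tag{21}$$

This step needs no sampled values. Indeed,
$$\nabla\Phi_t(x)=\nabla_xf(x,y^*(x))-\nabla_xf(x,y_t)+v_t+4(x-x_t),$$
and Lemma 2 requires it only to accuracy $\epsilon/\operatorname{poly}(\kappa)$. First approximate $y^*(x)$ to that accuracy by a point $y$. For $x\in Q_t$, we have $|y-y_t|\le3\kappa\epsilon$.

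An $N$-node Riemann sum in (20) evaluates $f(\cdot,y)-f(\cdot,y_t)$ with error at most $9\kappa^2\epsilon^2/N$. Coordinate differences with step $\mu'$ then give its gradient with error at most
$$\sqrt n\,\big(\mu'+18\kappa^2\epsilon^2/(N\mu')\big).$$
Choosing $\mu'=\epsilon/\operatorname{poly}(n,\kappa)$ and $N=\operatorname{poly}(n,\kappa)$ suffices. Thus (21) costs $\tilde O(\operatorname{poly}(n,\kappa))$ dual gradients.

**The estimator.** If $K$ divides $t$, let $v_t$ be the average of $\nabla^\mu F(x_t,y_t;\xi)$ over $\lceil K^2/c^2\rceil$ fresh samples. By A3, its variance is $\lesssim c^2(\sigma^2+\theta^2)/K^2\lesssim\theta^2$.

At all other indices, use $v_{t+1}=v_t+P_t+I_t$, where the two corrections are drawn independently as follows.

The term $P_t$ averages
$$\nabla^\mu F(x_{t+1},y_t;\xi)-\nabla^\mu F(x_t,y_t;\xi)$$
over $\lceil K/c^2\rceil$ fresh samples. Each summand has norm at most $\epsilon+\theta$. So the conditional variance of $P_t$ is $\lesssim\theta^2/K$.

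For $I_t$, let $h_t=y_{t+1}-y_t$, which satisfies $|h_t|\le3\kappa\epsilon$. Define
$$\chi(s)=\nabla^\mu\big[\langle\nabla_yf(\cdot,y_t+sh_t),h_t\rangle\big](x_{t+1}).$$
One evaluation of $\chi$ takes $n+1$ dual gradients. By (20),
$$\int_0^1\chi(s)\,ds=\nabla^\mu f(x_{t+1},y_{t+1})-\nabla^\mu f(x_{t+1},y_t).$$
By A2, $\chi$ is Lipschitz with constant $\ell=2\sqrt n|h_t|^2/\mu\le18n\kappa^2\epsilon/c$.

Split $[0,1]$ into $N'$ equal intervals and draw one independent uniform point in each. Let $I_t$ be the average of $\chi$ at these points. It is unbiased for the integral, and its variance is at most $\ell^2/N'^3$. Some $N'=O((n^2\kappa^4K)^{1/3})$ makes this at most $\theta^2/K$.

Between refreshes, $v_t-\nabla^\mu f(x_t,y_t)$ is a martingale with fewer than $K$ increments. Hence $\zeta_t=v_t-\nabla_xf(x_t,y_t)$ satisfies
$$\mathbb E|\zeta_t|^2\lesssim\theta^2\qquad(0\le t\le T).\tag{22}$$

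**Descent.** Put $s=x_{t+1}-x_t$. Smoothness of $f(\cdot,y_t)$, strong convexity of $\Phi_t$, and (21) give
$$\begin{aligned}\Phi(x_{t+1})-\Phi(x_t)&\le\Phi_t(x_{t+1})-\Phi_t(x_t)+|\zeta_t||s|-\tfrac32|s|^2\\&\le-|x_t^\circ-x_t|^2+\theta^2+\tfrac16|\zeta_t|^2.\end{aligned}$$
Sum over $t$ and use (22). For $t$ uniform on $\{0,\dots,T-1\}$, we obtain
$$\mathbb E\big[|x_t^\circ-x_t|^2+|\zeta_t|^2+|\zeta_{t+1}|^2\big]\lesssim\theta^2.$$
By Markov's inequality, all three norms are $\lesssim\theta$ with probability at least $2/3$.

On this event, for small $c$, the ball constraint is inactive at $x_t^\circ$. Thus $-\nabla\Phi_t(x_t^\circ)\in N_{\mathcal X}(x_t^\circ)$, and
$$\operatorname{res}(x_t^\circ,y^*(x_t^\circ))\le|\nabla\Phi(x_t^\circ)-\nabla\Phi_t(x_t^\circ)|\le|\zeta_t|+5|x_t^\circ-x_t|\lesssim\theta.$$
By (21), the pair $(x_{t+1},y_{t+1})$ lies within $3\theta$ of $(x_t^\circ,y^*(x_t^\circ))$. Apply (18) there, using $v_{t+1}$ and the exact dual gradient. The output has $\operatorname{res}\lesssim\theta$, which is at most $\epsilon$ for small enough $c$.

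**Query count.** There are at most $1+T/K$ refreshes, each using $O(nK^2)$ values. Every other step uses $O(nK)$ values. The total is $O(n(K^2+TK))$. The number of dual gradients is $\tilde O(T\operatorname{poly}(n,\kappa)K^{1/3})$. Restoring $L$ gives the stated bounds. □
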